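# One Supermartingale Suffices for Representation Learning in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the main theorem of Uehara, Zhang and Sun (2021): in a low-rank MDP with unknown features, Rep-UCB finds an $\epsilon$-optimal policy from $\widetilde O(d^4A^2/(\epsilon^2(1-\gamma)^5))$ samples. Here $d$ is the rank, $A$ the number of actions and $\gamma$ the discount factor. We give a short, self-contained proof for the same algorithm and parameters, with no loss in the logarithmic factors. The idea is to place the exploration bonus inside the likelihood ratio. One scalar supermartingale per model then controls the model error and the bonus together. No covariance concentration, covering argument or imported MLE guarantee is needed. The proof also permits a smaller regularizer, which lowers $d^4$ to $d^2$.

## 1 Introduction

An agent that learns its representation while exploring has to measure uncertainty with features that keep changing. Low-rank MDPs isolate this difficulty: the transition density factors as $\mu^\star(s')^\top\phi^\star(s,a)$, and neither factor is known.

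Rep-UCB (Uehara et al., 2021) fits a model by maximum likelihood estimation (MLE), builds an elliptical bonus from the fitted features, and plans. Its analysis passes from empirical to population covariances, from fitted to true transitions, and from fitted to true features. Each passage has its own argument, and the two concentration results involved are imported from other papers.

We obtain all the statistical estimates from one inequality, which we prove directly. Table 1 compares the two proofs.

| Step | Uehara et al. (2021) | This paper |
|---|---|---|
| Model error | Imported MLE bound (Agarwal et al., 2020, Theorem 21) | One supermartingale (Lemma 2) |
| Bonus | Imported covariance concentration (Zanette et al., 2021, Lemma 39) | The same supermartingale |
| Optimism | Simulation lemma, one-step back inequality, change of measure | Cauchy–Schwarz and a Bellman equation |
| Regret | A second one-step back inequality, applied twice, then an elliptical potential | An elliptical potential applied to one function |

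*Table 1: Ingredients of the two analyses of Rep-UCB.*

**Our contributions.**

1. We prove the Rep-UCB theorem at full strength. The only probabilistic results quoted are Ville's inequality and, to count environment steps, the binomial Chernoff bound.
2. We show by the same proof that retuning the two parameters gives sample complexity $\widetilde O\big(\epsilon^{-2}[d^2A^2(1-\gamma)^{-3}+dA(1-\gamma)^{-5}]\big)$.

## 2 Related Work

**Analyses through population covariances.** FLAMBE (Agarwal et al., 2020) introduced the MLE-based setting used here. Later work in the style of Rep-UCB, such as Ren et al. (2022) and Cheng et al. (2023), retains the comparison between empirical and population covariances.

**Analyses on the observed sample.** Huang et al. (2023) use an MLE guarantee conditional on observed histories to justify an empirical bonus for predictive state representations.

The closest work is Opt-AC (Huang et al., 2026), a finite-horizon actor–critic method with a truncated critic and a bound proportional to $d^3A^2$. It treats two consecutive transitions as one observation and works directly with the empirical Gram matrix. It also takes the regularizer $1/d$ and shows optimism up to the current model error. Those ideas appear in our Lemma 3 and in our second parameter setting, and we do not claim them as new.

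Huang and Cheng (2026) obtain near-optimal finite-horizon rates, linear in $dA$, with a different algorithm. Their bonus also controls the next-step error through its fitted expectations at past inputs. Their rates are better than ours. Their analysis uses a trajectory Hellinger inequality, a binary-testing formula and a zonotope volume argument.

The guarantees of these two 2026 papers concern their own algorithms rather than Rep-UCB. Our comparison rests on their stated results and descriptions of method, not on their appendices.

**Techniques we borrow.** Square-root likelihood ratios are a classical tool for analyzing MLE (Zhang, 2006; Agarwal et al., 2020). Bounding a late elliptical bonus by earlier ones is familiar when the features are known (Wang et al., 2020). The low dimension of occupancy measures is the observation behind Bellman rank (Jiang et al., 2017). The elliptical potential lemma is standard (Abbasi-Yadkori et al., 2011).

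To our knowledge, the new step is Lemma 2. It yields the in-sample next-step error, the population model error and the population bonus simultaneously.

## 3 Preliminaries

We use the setting of Uehara et al. (2021). The MDP has state space $\mathcal S$, a finite action set $\mathcal A$ of size $A$, and an unknown transition density $P^\star$. The reward $r$, the initial distribution $d_0$ and the discount $\gamma\in[0,1)$ are known. Put $H=1/(1-\gamma)$.

Every trajectory has discounted return in $[0,1]$. We use two consequences of this normalization: $|r|\le1$, and the true value function $V^\pi$ of each stationary policy takes values in $[0,1]$.

Write $x=(s,a)$. For a function $v$ on $\mathcal S$, let $Pv(x)=\int P(s'\mid x)v(s')\,ds'$, and let $q(v)$ be its mean under a distribution $q$. The value of $\pi$ from $d_0$ under transition $P$ and reward $r$ is $V^\pi_{P,r}$. The normalized discounted state-action occupancy of $\pi$ under $P^\star$ is $d^\pi$. The uniform distribution on $\mathcal A$ is $U$.

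**Definition (Low-rank model).** A pair $(\mu,\phi)$ of $\mathbb R^d$-valued maps is a low-rank model if $P(s'\mid x)=\mu(s')^\top\phi(x)$ is a transition density and

$$\|\phi(x)\|_2\le1\ \text{ for all }x,\qquad \Big\|\int\mu(s)v(s)\,ds\Big\|_2\le\sqrt d\ \text{ for all }v:\mathcal S\to[0,1].$$

**Episodic online learning.** A roll-in of $\pi$ starts from $d_0$ and stops with probability $1-\gamma$ before each transition. Its final state is distributed as the state marginal of $d^\pi$. Every environment transition counts as a sample.

**Function approximation and oracles.** The learner has a finite class $\mathcal M$ of low-rank models containing $P^\star=(\mu^\star,\phi^\star)$. It can maximize likelihood over $\mathcal M$ and plan in a given model. Ties are broken by a fixed measurable rule. We assume $A\ge2$ and $|\mathcal M|\ge2$, since otherwise there is nothing to learn.

## 4 Representation Learning in the Online Setting

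### 4.1 Algorithm

Rep-UCB starts from the uniform policy $\pi_0$. In episode $n=1,\dots,N$ it does the following.

1. Roll in with $\pi_{n-1}$ to a state $s_n$. Draw $a_n,a_n'\sim U$ independently. With $x_n=(s_n,a_n)$, observe $s_n'\sim P^\star(\cdot\mid x_n)$ and then $\tilde s_n\sim P^\star(\cdot\mid s_n',a_n')$.
2. Fit
$$\hat P_n=(\hat\mu_n,\hat\phi_n)\in\arg\max_{P\in\mathcal M}\prod_{i\le n}P(s_i'\mid x_i)\,P(\tilde s_i\mid s_i',a_i').$$
3. Set
$$\hat\Sigma_n=\lambda_nI+\sum_{i\le n}\hat\phi_n(x_i)\hat\phi_n(x_i)^\top,\qquad \hat b_n(x)=\min\big(\alpha_n\|\hat\phi_n(x)\|_{\hat\Sigma_n^{-1}},\,2\big).$$
4. Choose a stationary policy $\pi_n\in\arg\max_\pi V^\pi_{\hat P_n,r+\hat b_n}$.

The output $\hat\pi$ draws one of $\pi_1,\dots,\pi_N$ uniformly and follows it.

### 4.2 Analysis

**Theorem 1 (PAC bound for Rep-UCB).** *Let $\epsilon,\delta\in(0,1)$ and let $\pi^\star$ be an optimal policy. Take either of the following settings.*

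*(a) For any fixed constants $c_1\ge2$ and $c_2\ge\max(10,c_1)$,*

$$\lambda_n=c_1d\ln\frac{|\mathcal M|n}{\delta},\qquad \alpha_n^2=c_2\gamma(A+d^2)\ln\frac{|\mathcal M|n}{\delta},\qquad X=\frac{d^4A^2H^5\ln(|\mathcal M|/\delta)}{\epsilon^2}.$$

*(b)*

$$\lambda_n=\frac1d,\qquad \alpha_n^2=6A\ln\frac{2|\mathcal M|}{\delta},\qquad X=\frac{(d^2A^2H^3+dAH^5)\ln(|\mathcal M|/\delta)}{\epsilon^2}.$$

*Run $N=\lceil C(X/H)\ln^3(1+X)\rceil$ episodes, where $C$ is a sufficiently large constant. With probability at least $1-\delta$,*

$$V^{\pi^\star}_{P^\star,r}-V^{\hat\pi}_{P^\star,r}\le\epsilon,$$

*and the algorithm collects $O(X\ln^3(1+X))$ samples.*

Part (a) gives the theorem of Uehara et al. Their bound is $O(X\nu)$ with

$$\nu=\ln\!\big(X\delta^{-1}\ln^2(1+X)\big)\,\ln^2(1+X).$$

Since $X\ge4\ln2$, we have $\ln^3(1+X)\le2\nu$.

**Highlight of the analysis.** Let $L=\ln(2|\mathcal M|/\delta)>1$ and $\ell=\ln(1+N)$. The proof needs only that, for some deterministic $\alpha\ge2\sqrt L$ and all $n\le N$,

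$$\lambda_n\ge1/d,\qquad \gamma\sqrt{5AL+d\lambda_n}\le\alpha_n\le\alpha. \tag{1}$$

Set $\kappa=\alpha\sqrt{2d\ell/L}$, so that $\kappa\ge2$. For $P\in\mathcal M$ define the model errors

$$f_P(x)=\tfrac12\int|P(s'\mid x)-P^\star(s'\mid x)|\,ds',\qquad e_P(s)=\max_af_P(s,a),$$

and write $f_n,e_n$ when $P=\hat P_n$. We track error and bonus through a single function,

$$g_n(s)=\max_a\,\max\big(f_n(s,a),\ \hat b_n(s,a)/\kappa\big)\in[0,1].$$

Let $q_i$ be the state marginal of $d^{\pi_i}$. The following is our only estimation lemma.

**Lemma 2 (Joint control of error and bonus).** *Under (1), with probability at least $1-\delta/2$, for all $n\le N$,*

$$\sum_{i=1}^n\big(\hat P_ne_n(x_i)\big)^2\le5AL,\qquad \sum_{i=0}^{n-1}q_i(g_n^2)\le10AL. \tag{2}$$

*First*, the left sum is a quadratic form in the very covariance that the algorithm computes. Cauchy–Schwarz therefore gives $\hat b_n\ge\gamma\hat P_ne_n$ everywhere, and almost optimism follows.

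*Second*, the right sum says that $g_n$ is small under past occupancies. All occupancies lie in one space of dimension $d+1$, so $g_n$ is also small under $q_n$, on average over $n$. This bounds the regret.

*Third*, the bonus needs no concentration result of its own. For a fixed model, the current bonus is dominated by versions built from shorter prefixes of the data. Each version is known before the next sample is drawn. Their squares at those next samples, divided by $\kappa^2$, sum to at most $L$ on every run. They can therefore be charged to the log-likelihood at a cost no larger than that of the union bound over $\mathcal M$.

The appendices give the complete proof.

## 5 Conclusion

The Rep-UCB guarantee follows from a penalized likelihood ratio, Bellman equations and the elliptical potential lemma. The original analysis takes a regularizer of order $d\ln(|\mathcal M|n/\delta)$ to make covariances concentrate. Removing that step shortens the proof and saves a factor $d^2$. The separate offline result of Uehara et al., for Rep-LCB, is not treated here.

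## A Proof of the Guarantee for Rep-UCB

**Notation.** Let $\hat V_n^\pi$ be the value function of $\pi$ under $\hat P_n$ with reward $r+\hat b_n$. It takes values in $[-H,3H]$. By the definition of total variation, every bounded $v$ satisfies

$$|(\hat P_n-P^\star)v|\le(\sup v-\inf v)\,f_n. \tag{3}$$

### Optimism

**Lemma 3 (Almost optimism at every state).** *If (1) and (2) hold, then $\hat V_n^\pi\ge V^\pi-e_n$ for every stationary $\pi$ and every $n\le N$.*

*Proof.* We have $\hat P_ne_n=\hat\phi_n^\top w$, where $w=\int\hat\mu_n(s)e_n(s)\,ds$ and $\|w\|_2^2\le d$. By (2),

$$\|w\|_{\hat\Sigma_n}^2=\sum_{i\le n}\big(\hat P_ne_n(x_i)\big)^2+\lambda_n\|w\|_2^2\le5AL+d\lambda_n.$$

Cauchy–Schwarz and (1) give $\gamma\hat P_ne_n\le\alpha_n\|\hat\phi_n\|_{\hat\Sigma_n^{-1}}$. Since also $\gamma\hat P_ne_n\le1$, we get $\gamma\hat P_ne_n\le\hat b_n$.

Let $D=\hat V_n^\pi-V^\pi+e_n$. Subtracting the two Bellman equations and using (3),

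$$D(s)=\mathbb E_{a\sim\pi(s)}\Big[\underbrace{e_n+\gamma(\hat P_n-P^\star)V^\pi}_{\ge0}+\underbrace{\hat b_n-\gamma\hat P_ne_n}_{\ge0}+\gamma\hat P_nD\Big]\ge\gamma\inf D.$$

As $D$ is bounded and $\gamma<1$, this forces $\inf D\ge0$. ∎

### Regret

**Lemma 4 (Regret).** *If (1) and (2) hold, the gaps $\Delta_n=V^{\pi^\star}_{P^\star,r}-V^{\pi_n}_{P^\star,r}$ satisfy*

$$\frac1N\sum_{n=1}^N\Delta_n\le10H\alpha d\ell\sqrt{\frac AN}+34H^2\sqrt{\frac{dAL\ell}{N}}.$$

*Proof.* Apply Lemma 3 to $\pi^\star$, and use the optimality of $\pi_n$ in the fitted model. This gives

$$\Delta_n\le d_0(e_n)+d_0\big(\hat V_n^{\pi_n}-V^{\pi_n}\big).$$

The difference $W=\hat V_n^{\pi_n}-V^{\pi_n}$ satisfies

$$W(s)=\mathbb E_{a\sim\pi_n(s)}\big[\hat b_n+\gamma(\hat P_n-P^\star)\hat V_n^{\pi_n}+\gamma P^\star W\big].$$

By (3), the first two terms sum to at most $(\kappa+4H)g_n(s)$. Unrolling the recursion gives $d_0(W)\le H(\kappa+4H)\,q_n(g_n)$. Since $d_0\le Hq_n$ and $e_n\le g_n$,

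$$\Delta_n\le(\kappa H+5H^2)\,q_n(g_n). \tag{4}$$

The flow equation $q_i=(1-\gamma)d_0+\gamma\,\mathbb E_{x\sim d^{\pi_i}}P^\star(\cdot\mid x)$ shows that $q_i(g_n)=v_i^\top\theta_n$, where

$$v_i=\big(1-\gamma,\ \gamma\,\mathbb E_{d^{\pi_i}}\phi^\star\big),\qquad \theta_n=\Big(d_0(g_n),\ \int\mu^\star(s)g_n(s)\,ds\Big).$$

These vectors lie in $\mathbb R^{d+1}$, with $\|v_i\|_2\le1$ and $\|\theta_n\|_2^2\le d+1$. Put $G_n=I/(d+1)+\sum_{1\le i<n}v_iv_i^\top$. Jensen's inequality and (2) give $\|\theta_n\|_{G_n}^2\le1+10AL\le11AL$.

By Cauchy–Schwarz, the bound $q_n(g_n)\le1$, and Lemma 6,

$$\sum_{n=1}^Nq_n(g_n)^2\le11AL\sum_{n=1}^N\min\big(1,\|v_n\|_{G_n^{-1}}^2\big)\le44\,dAL\ell.$$

The average of $q_n(g_n)$ is thus at most $\sqrt{44\,dAL\ell/N}$. Substitute this and the value of $\kappa$ into (4). ∎

### PAC guarantee

*Proof of Theorem 1.* Write $\iota=\ln(|\mathcal M|/\delta)$. Then $\iota,\ell\ge\ln2$ and $L\le2\iota$.

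In setting (a), condition (1) holds with $\alpha^2=c_2(A+d^2)(\iota+\ln N)=O(Ad^2\iota\ell)$. In setting (b), it holds with $\alpha^2=6AL$. In either case, Lemmas 2 and 4 give, with probability at least $1-\delta/2$,

$$\big(V^{\pi^\star}_{P^\star,r}-V^{\hat\pi}_{P^\star,r}\big)^2\le c\,\epsilon^2\,\frac{X\ell^3}{HN},$$

where the constant $c$ does not depend on $C$.

For $C\ge2$ we have $1+N\le C(1+X)^4$. As $\ln(1+X)\ge1$, it follows that $\ell\le(4+\ln C)\ln(1+X)$. The right side above is therefore at most $c\epsilon^2(4+\ln C)^3/C$, which is at most $\epsilon^2$ for large $C$.

It remains to count samples. The roll-ins use independent coins, each showing "stop" with probability $1/H$. Chernoff's bound says that a binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. So the first $\lceil2HN\rceil$ coins contain $N$ stops, except with probability at most $e^{-N/4}$. This is at most $\delta/2$, because $N\ge4C\iota\ge4L$.

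Each episode makes one more transition than it tosses coins. The total is thus at most $\lceil2HN\rceil+N\le4HN=O(X\ln^3(1+X))$. A union bound over the two events finishes the proof. ∎

### The supermartingale

*Proof of Lemma 2.* Fix $P=(\mu,\phi)\in\mathcal M$ and define

$$\Lambda_i=\frac Id+\sum_{j<i}\phi(x_j)\phi(x_j)^\top,\qquad \beta_i(x)=\frac1\kappa\min\big(\alpha\|\phi(x)\|_{\Lambda_i^{-1}},\,2\big)\in[0,1],$$

$$u_i=\mathbb E_{x\sim q_{i-1}\times U}\big[f_P(x)^2+\beta_i(x)^2\big],\qquad R_i=\sqrt{\frac{P(s_i'\mid x_i)\,P(\tilde s_i\mid s_i',a_i')}{P^\star(s_i'\mid x_i)\,P^\star(\tilde s_i\mid s_i',a_i')}}.$$

The function $\beta_i$ and the number $u_i$ are determined before episode $i$. The denominator of $R_i$ is almost surely positive. Since $\alpha\ge2$, Lemma 6 gives, on every run,

$$\sum_{i=1}^N\beta_i(x_i)^2\le\frac{\alpha^2}{\kappa^2}\cdot2d\ell=L. \tag{5}$$

Consider the process

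$$Z_n=\prod_{i=1}^nR_i\exp\Big(\frac{(Pe_P(x_i))^2}{4A}-\frac{\beta_i(x_i)^2}{4}+\frac{u_i}{8}\Big),\qquad Z_0=1.$$

Condition on the earlier episodes and on $x_i$. By Lemma 5, and since $e^{-t}\le1-t/2$ on $[0,1]$, the $i$-th factor has mean at most

$$e^{u_i/8}\exp\Big(-\frac{f_P(x_i)^2+\beta_i(x_i)^2}{4}\Big)\le e^{u_i/8}\Big(1-\frac{f_P(x_i)^2+\beta_i(x_i)^2}{8}\Big).$$

Averaging over $x_i\sim q_{i-1}\times U$ gives $e^{u_i/8}(1-u_i/8)\le1$. Hence $Z_n$ is a nonnegative supermartingale.

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches a level $t$ with probability at most $1/t$. Take $t=e^L$ and a union bound over $\mathcal M$. With probability at least $1-\delta/2$, we then have $\ln Z_n\le L$ for every $P\in\mathcal M$ and every $n\le N$.

On this event, fix $n$ and take $P=\hat P_n$. Its likelihood is at least that of $P^\star$, so $\prod_{i\le n}R_i\ge1$. With (5), this yields

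$$\frac1{4A}\sum_{i\le n}\big(\hat P_ne_n(x_i)\big)^2+\frac18\sum_{i\le n}u_i\le\frac54L.$$

Both sums are nonnegative. We obtain the first bound in (2), and also $\sum_{i\le n}u_i\le10L$.

For this same model, $\hat\Sigma_n\succeq\Lambda_i$ whenever $i\le n$, so $\hat b_n/\kappa\le\beta_i$. Hence

$$g_n(s)^2\le\sum_a\big(f_n(s,a)^2+\beta_i(s,a)^2\big),$$

and so $q_{i-1}(g_n^2)\le Au_i$. Summing over $i\le n$ gives the second bound in (2). ∎

## B Auxiliary Lemmas

**Lemma 5 (Two-step likelihood ratio).** *Fix $P\in\mathcal M$ and $x$. Draw $s'\sim P^\star(\cdot\mid x)$, $a'\sim U$ and $\tilde s\sim P^\star(\cdot\mid s',a')$. Let $R$ be the square root of the likelihood ratio of $P$ to $P^\star$ on these two transitions. Then*

$$\mathbb ER\le\exp\Big(-\frac{f_P(x)^2}{4}-\frac{(Pe_P(x))^2}{4A}\Big).$$

*Proof.* For a state-action pair $y$, let $B(y)=\int\sqrt{P(s\mid y)P^\star(s\mid y)}\,ds$. Factor $|P-P^\star|=|\sqrt P-\sqrt{P^\star}|\,(\sqrt P+\sqrt{P^\star})$. Cauchy–Schwarz then gives Le Cam's inequality,

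$$f_P^2\le\tfrac14(2-2B)(2+2B)=1-B^2.$$

Integrating out $\tilde s$,

$$\mathbb ER=\mathbb E_{a'\sim U}\int\sqrt{P^\star(s'\mid x)}\cdot\sqrt{P(s'\mid x)}\,B(s',a')\,ds'.$$

Since $B\le1$, we have $(\mathbb ER)^2\le B(x)^2\le1-f_P(x)^2$.

Alternatively, apply Cauchy–Schwarz to the displayed product. The true density integrates to one, which leaves

$$(\mathbb ER)^2\le\mathbb E_{s'\sim P(\cdot\mid x),\,a'\sim U}\big[1-f_P(s',a')^2\big]\le1-\frac{(Pe_P(x))^2}{A}.$$

The last step uses $\mathbb E_{a'\sim U}f_P(s',a')^2\ge e_P(s')^2/A$ and Jensen's inequality. Multiply the two bounds, use $1-t\le e^{-t}$, and take fourth roots. ∎

**Lemma 6 (Elliptical potential).** *Let $v_1,\dots,v_N\in\mathbb R^m$ have norm at most $1$, and let $G_i=I/m+\sum_{j<i}v_jv_j^\top$. Then*

$$\sum_{i=1}^N\min\big(1,\|v_i\|_{G_i^{-1}}^2\big)\le2m\ln(1+N).$$

*Proof.* We have $\min(1,t)\le2\ln(1+t)$ for $t\ge0$, and $1+\|v_i\|_{G_i^{-1}}^2=\det G_{i+1}/\det G_i$. The sum is therefore at most $2\ln\det(mG_{N+1})$. By the AM–GM inequality, $\det(mG_{N+1})\le(\operatorname{tr}G_{N+1})^m\le(1+N)^m$. ∎
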